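# The Median VC Dimension of Data Dependent Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A data dependent hypothesis class is increasing if adding points to the sample never removes a classifier. We ask which increasing classes can be learned, and how fast. Their shatter coefficients do not decide this: two classes can have identical coefficients while only one is learnable. We define the median VC dimension $D_n$, which measures how much shattering survives the deletion of a random half of a sample, and prove that uniform convergence and learnability are both equivalent to $D_n=o(n)$. When $1\le D_n\le n^{1-\alpha}$ for a fixed $\alpha>0$, the error deviance and the minimax estimation error are both of order $\sqrt{D_n/n}$, up to a constant factor in the sample size. The upper bound has subgaussian tails down to probability $\exp(-n^{1-\alpha})$ without any stability assumption. Both bounds rest on a theorem which turns a rare increasing event into a typical one.

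**Keywords:** Computational Learning Theory, Data Dependent Classes, Shatter Coefficient, Minimax Lower Bounds, Hypercontractivity

## 1. Introduction

The theorem of Vapnik and Chervonenkis (1971) has a converse. Finite VC dimension is necessary as well as sufficient for distribution independent learning, and the dimension determines the best possible rate. Cannon, Ettinger, Hush, and Scovel (2002), building on Gat (1999), extended the sufficient condition to classes which depend on the training sample. They defined a shatter coefficient $S_{n/m}$ for such classes, singled out the classes which grow with the sample, and defined for these a data dependent VC dimension $VC_n$. Their examples include unions of balls centered at data points. Another example is the set of classifiers obtained by running a fixed algorithm on all subsamples of the data.

In this paper we ask whether this extension has a converse too. Is there a combinatorial quantity which tells, for each increasing class, whether it can be learned and at what rate? To our knowledge the question has not been considered.

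Most related work concerns sufficient conditions. Mendelson and Philips (2003) showed that the luckiness bounds of Shawe-Taylor et al. (1998) and Herbrich and Williamson (2002) follow from the assumption that the class has small projections with high probability. Foster et al. (2019) sharpened the bound of Cannon et al. by using a Rademacher average on the worst supersample. They also gave bounds for stable classes, but under the classification loss a stability parameter below one forces the class to be independent of the data. Sachs et al. (2023) use an average over double samples for their bound in expectation, and an essential supremum for their bound in probability. The closest lower bound is due to Hanneke and Kontorovich (2018), who construct a compression scheme of size $k$ with estimation error of order $\sqrt{k\log(n/k)/n}$. That result identifies the worst class in a family, whereas we seek bounds which match for each class.

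The obstacle is that a class may shatter a set only when the sample contains many other particular points, which no distribution is likely to supply. We therefore count only the shattering which survives, with probability one half, the deletion of a random half of the sample. This defines the median VC dimension $D_n$. Let $\Delta_m$ be the worst expected error deviance on $m$ samples, and $\mathcal E_m$ the minimax estimation error over all learning rules. We prove that there is an absolute constant $K$ such that

$$\frac1{32}\sqrt{\frac{D_n}{m}}\;\le\;\mathcal E_m\;\le\;2\Delta_m\;\le\;K\sqrt{\frac{D_{Km}+1}{m}}$$

for every increasing class, whenever $D_n\le n^{1-\alpha}$ and $m\ge Kn/\alpha$. With no condition on growth, we prove that learning is possible exactly when $D_n=o(n)$.

A median appears too weak for either inequality. The upper bound requires that samples which shatter more than the median be very rare. The lower bound requires one fixed set which is usually shattered, although the shattered set may change from sample to sample. We resolve both difficulties by showing that an increasing event of probability $\exp(-n^{1-\alpha})$ becomes typical if the points are reweighted and the sample is enlarged by a factor $O(1/\alpha)$.

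Section 2 defines the dimension and Section 3 proves the theorem on increasing events. Sections 4 and 5 derive the upper bound, the lower bound, and the characterization. Section 6 treats specific classes, and Section 7 compares the resulting theory with the classical one.

## 2. Increasing classes and their dimension

Let $Z=X\times\{0,1\}$ and $[n]=\{1,\dots,n\}$. A sample is a list $z_n=(z_n(1),\dots,z_n(n))$ of points of $Z$, with repetitions allowed. We write $x(z_n)$ for its set of inputs and $z_I$ for the subsample indexed by $I\subseteq[n]$. A *random half* of a list keeps each entry independently with probability $1/2$. We identify a classifier $f:X\to\{0,1\}$ with the set where it equals one.

A data dependent class $\mathcal C$ assigns a nonempty set $\mathcal C_z$ of classifiers to every sample $z$, including the empty sample. It is *increasing* ($z$-increasing in Cannon et al., 2002) if $\mathcal C_w\subseteq\mathcal C_z$ whenever every point of $w$ occurs in $z$. In that case $\mathcal C_z$ depends only on the set of points in $z$. All classes below are increasing.

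For a probability measure $\mu$ on $Z$ and $z_n\sim\mu^n$, let $e(f)$ and $\hat e(f)$ be the generalization error and the empirical error. Define

$$\Phi(z_n)=\sup_{f\in\mathcal C_{z_n}}|e(f)-\hat e(f)|,\qquad \Delta_n=\sup_\mu\mathbb E\,\Phi(z_n),$$

$$\mathcal E_n=\inf_{\hat f}\sup_\mu\mathbb E\Big[e\big(\hat f(z_n)\big)-\inf_{f\in\mathcal C_{z_n}}e(f)\Big].$$

The first infimum is over all learning rules, which may be randomized and may return classifiers outside the class. Empirical risk minimization has estimation error at most $2\Phi(z_n)$ (Cannon et al., 2002, Lemma 4), and pure noise labels show that $\mathcal E_n\ge0$. Thus

$$0\le\mathcal E_n\le2\Delta_n.\tag{1}$$

We assume that the functions of the sample considered here, including an empirical risk minimizer, are measurable. The general lower bounds use only finitely supported distributions.

**Definition 1** *Let $v(z)$ be the size of the largest subset of $x(z)$ shattered by $\mathcal C_z$. The median VC dimension $D_n$ is the largest integer $d$ for which there is a sample $z_n$ such that $v(z_I)\ge d$ for at least half of the sets $I\subseteq[n]$.*

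The function $v$ is nondecreasing as points are added, and so $D_n$ is nondecreasing in $n$. For real $s$ we write $D_s=D_{\lfloor s\rfloor}$. The dimension of Cannon et al. is $VC_n=\max_{z_n}v(z_n)$.

**Lemma 2** $D_n\le VC_n\le D_{n\lceil\log_2 2n\rceil}$.

**Proof** The first inequality follows from $v(z_I)\le v(z_n)$. For the second, repeat each entry of a maximizing sample $\lceil\log_22n\rceil$ times. A random half then loses some point with probability at most $1/2$. ■

This coupon collector argument is a familiar way to pass from worst case samples to random ones (see for example Wu et al., 2022). We will see in Section 6.1 that the logarithm it loses can decide whether learning is possible.

## 3. Making rare increasing events typical

A family $\mathcal U$ of subsets of $[n]$ is increasing if it is closed under taking supersets. Its density is $|\mathcal U|/2^n$. We say that a list of elements of $[n]$ belongs to $\mathcal U$ if its set of entries does.

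**Theorem 3** *There is an absolute constant $K_0\ge1$ with the following property. Let $0<\alpha\le1$ and let $\mathcal U$ be an increasing family of density at least $\exp(-2n^{1-\alpha})$. Then there is a list of at most $K_0n/\alpha$ elements of $[n]$ whose random half belongs to $\mathcal U$ with probability at least $1/2$.*

The list repeats a few coordinates many times and all the others $O(1/\alpha)$ times. Fixing a few coordinates would not suffice by itself, as the examples of Bourgain et al. (2014) show. Related results on increasing families include the sharp threshold theorems of Keevash et al. (2024) and the theorem of Park and Pham (2024), which locates thresholds up to a logarithmic factor.

The idea of applying hypercontractivity to discrete derivatives is due to Kahn, Kalai, and Linial (1988). We use it with the norm of an operator *restricted to functions supported in $\mathcal U$*, so that the very small density of $\mathcal U$ cancels. Extremal problems with prescribed support appear in Friedman and Tillich (2005), and our use of optimality was suggested by the variational treatment of hypercontractivity of Anantharam et al. (2013). The final coupling is of the kind used by Liggett et al. (1997).

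Identify subsets of $[n]$ with points of $\{0,1\}^n$, and fix an integer $q\ge2$. Let $\xi$ be uniform on $\{0,1\}^n$. Obtain $\eta\in\{0,1,*\}^n$ by independently keeping each $\xi_i$ with probability $2^{1-q}$ and replacing it by $*$ otherwise. Put

$$Tg(\eta)=\mathbb E[g(\xi)\mid\eta].$$

Norms are taken with respect to the laws of $\xi$ and $\eta$. We need only a crude form of hypercontractivity for this erasure operator (see Bonami, 1970, for the method and Nair and Wang, 2016, for sharper results).

**Lemma 4** *For every $g\ge0$, $\|Tg\|_q\le\|g\|_2$.*

**Proof** For $n=1$ we may suppose that $g$ takes the values $1\pm s$ with $|s|\le1$. Then

$$\|Tg\|_q^q=1+2^{1-q}\sum_{j\ge1}\binom q{2j}s^{2j}\le1+s^2\le\|g\|_2^q.$$

For $n>1$ let $T'$ act on the last $n-1$ coordinates, with output $\eta'$. The case $n=1$, Minkowski's inequality, and induction give

$$\|Tg\|_q\le\big\|\,\|T'g\|_{L^2(\xi_1)}\big\|_{L^q(\eta')}\le\big\|\,\|T'g\|_{L^q(\eta')}\big\|_{L^2(\xi_1)}\le\|g\|_2.$$
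■

**Proof of Theorem 3** If $n^\alpha\le2^{64}$, repeat every element $\lceil\log_22n\rceil\le66/\alpha$ times. A random half contains all of $[n]$ with probability at least $1/2$, and $[n]\in\mathcal U$. We may therefore assume $n^\alpha>2^{64}$. Set $q=\lceil64/\alpha\rceil$ and

$$\Lambda=\max\big\{\|Tg\|_q:\ g\ge0,\ \|g\|_4=1,\ g=0\text{ outside }\mathcal U\big\}.$$

Let $\rho$ be the density of $\mathcal U$. Testing with a multiple of the indicator of $\mathcal U$, and using $\|Tg\|_q\ge\mathbb Eg$, gives $\Lambda\ge\rho^{3/4}$.

*Step 1: There is an increasing maximizer.* In the compact set of maximizers, choose $g$ to maximize $\mathbb E[g(\xi)\sum_j\xi_j]$. Fix a coordinate $i$ and let $g_0,g_1$ be the restrictions of $g$ to $\xi_i=0,1$. Let $T'$ be the operator on the other coordinates, and put $a=T'g_0$ and $b=T'g_1$. Then $Tg$ equals $a$, $b$, or $(a+b)/2$ according as $\eta_i$ is $0$, $1$, or $*$. The first two cases each have probability $2^{-q}$.

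Replace $(g_0,g_1)$ by $(\min(g_0,g_1),\max(g_0,g_1))$. This preserves $\|g\|_4$, and the support stays in $\mathcal U$ because $\mathcal U$ is increasing. It preserves $a+b$ and does not decrease $|b-a|$, so by convexity it does not decrease $\|Tg\|_q$. If $g_0>g_1$ anywhere, it strictly increases $\mathbb E[g\sum_j\xi_j]$, contrary to our choice. Hence $g_0\le g_1$ and $a\le b$, for every $i$.

*Step 2: Few coordinates are biased.* For small $|s|$ the function $g+sg^3$ is nonnegative and supported in $\mathcal U$. The derivative of $\log\|T(g+sg^3)\|_q-\log\|g+sg^3\|_4$ therefore vanishes at $s=0$. With Hölder's inequality and Lemma 4 this gives

$$\mathbb Eg^6=\Lambda^{-q}\,\mathbb E\big[(Tg)^{q-1}T(g^3)\big]\le\Lambda^{-1}\|T(g^3)\|_q\le\Lambda^{-1}(\mathbb Eg^6)^{1/2},$$

so $\mathbb Eg^6\le\Lambda^{-2}$. Let $\pi$ be the probability measure with density $g^4$. By Jensen's inequality its relative entropy with respect to the uniform measure is

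$$\mathbb E_\pi\log g^4\le2\log\mathbb Eg^6\le3\log(1/\rho)\le6n^{1-\alpha}.$$

Let $\beta_i=\pi(\xi_i=1)-\pi(\xi_i=0)\ge0$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, and by Pinsker's inequality the $i$th of these is at least $\beta_i^2/2$. Thus $\sum_i\beta_i^2\le12n^{1-\alpha}$, and the set

$$H=\{i:\beta_i>n^{-\alpha/4}\}$$

has at most $12n^{1-\alpha/2}$ elements.

*Step 3: The other coordinates rarely matter.* Fix $i\notin H$ and use the notation of Step 1. Let $h$ equal $g_1-g_0$ where $\xi_i=1$, and zero where $\xi_i=0$. Then $0\le h\le g$, so $h$ is supported in $\mathcal U$, and

$$\|h\|_4^4=\tfrac12\mathbb E(g_1-g_0)^4\le\tfrac12\mathbb E(g_1^4-g_0^4)=\beta_i.$$

Since $Th=b-a$ where $\eta_i=1$, the definition of $\Lambda$ gives

$$2^{-q}\,\mathbb E(b-a)^q\le\|Th\|_q^q\le\Lambda^q\beta_i^{q/4}\le\Lambda^qn^{-\alpha q/16}.\tag{2}$$

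Let $Q$ be the probability measure with density $(Tg/\Lambda)^q$ with respect to the law of $\eta$. The event $B_i=\{a<b/2\}$ does not involve $\eta_i$, and on it $Tg\le b\le2(b-a)$. From (2) and $n^{\alpha/32}\ge4$ we obtain

$$Q(B_i)\le4^qn^{-\alpha q/16}\le n^{-\alpha q/32}\le n^{-2}.\tag{3}$$

Outside $B_i$ we have, $Q$-almost surely,

$$Q(\eta_i=0\mid\eta_j,\ j\ne i)\ge2^{-q}(a/b)^q\ge4^{-q}.\tag{4}$$

*Step 4: Coupling.* Put $p_i=Q(\eta_i=0\mid\eta_1,\dots,\eta_{i-1})$ and $\epsilon=2^{-2q-1}$. For $i\notin H$, averaging (4) gives

$$p_i\ge4^{-q}\big(1-Q(B_i\mid\eta_1,\dots,\eta_{i-1})\big).$$

By (3) and Markov's inequality, $Q(p_i<\epsilon)\le2n^{-2}$.

Generate $\eta\sim Q$ one coordinate at a time from independent uniform variables $u_i\in[0,1]$, in such a way that $\eta_i=0$ exactly when $u_i\le p_i$. Let $M=\{i\notin H:u_i\le\epsilon\}$. With probability at least $1-2/n$, $\eta$ vanishes on $M$. Moreover $Tg(\eta)>0$ almost surely, so some member of $\mathcal U$ agrees with $\eta$ on its unerased coordinates. Since $\mathcal U$ is increasing,

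$$\mathbb P\big([n]\setminus M\in\mathcal U\big)\ge1-2/n.$$

Now list each $i\notin H$ exactly $2q+1$ times and each $i\in H$ exactly $\lceil2\log_2n\rceil$ times. The set of elements outside $H$ lost by a random half has the law of $M$, and some element of $H$ is lost with probability at most $1/n$. The random half therefore belongs to $\mathcal U$ with probability at least $1-3/n\ge1/2$. The list has length at most

$$(2q+1)n+12n^{1-\alpha/2}\lceil2\log_2n\rceil,$$

which is $O(n/\alpha)$ because $n^{-\alpha/2}\log n\le1/\alpha$. ■

The factor $1/\alpha$ is optimal. Suppose a random half of a list of length $N$ contains each of $b$ given symbols with probability at least $1/2$, jointly. If the symbols have multiplicities $r_j$, then $1/2\le\prod_j(1-2^{-r_j})\le\exp(-b2^{-N/b})$ by convexity, and so

$$N>b\log_2b.\tag{5}$$

Divide $[n]$ into $b$ blocks of size $r\le\log_2b$, and let $\mathcal U$ consist of the sets meeting every block. Its density is $(1-2^{-r})^b\ge\exp(-2n^{1-\alpha})$ for $\alpha=r/\log_2n$. Applying (5) to the blocks shows that any list as in Theorem 3 is longer than $n/(2\alpha)$.

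## 4. Uniform convergence over increasing classes

We first show that the median in Definition 1 controls the upper tail of $v$ under every distribution.

**Lemma 5** *For every $\mu$ and $0<\alpha\le1$,*

$$\mathbb P\big(v(z_{2n})>D_{4K_0n/\alpha}\big)\le2\exp(-n^{1-\alpha}).$$

**Proof** Write $d=D_{4K_0n/\alpha}$. For any fixed $z_{4n}$, the family $\{I\subseteq[4n]:v(z_I)>d\}$ is increasing. Its density is at most $\exp(-n^{1-\alpha})$. Otherwise Theorem 3 would produce a sample of length at most $4K_0n/\alpha$ whose random half has $v\ge d+1$ with probability at least $1/2$, contradicting the definition of $d$.

Now take $z_{4n}\sim\mu^{4n}$ and an independent uniform $I$. With probability at least $1/2$ we have $|I|\ge2n$, and then $z_I$ contains a sample with law $\mu^{2n}$. Hence

$$\tfrac12\,\mathbb P(v(z_{2n})>d)\le\mathbb P(v(z_I)>d)\le\exp(-n^{1-\alpha}).$$
■

We use two classical facts. If a class of $\{0,1\}$-valued functions has VC dimension at most $d$ on the points $u_1,\dots,u_n$, and the $\sigma_i$ are independent uniform signs, then

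$$\mathbb E\sup_h\Big|\frac1n\sum_i\sigma_ih(u_i)\Big|\le K_1\sqrt{\frac{d+1}n}\tag{6}$$

with $K_1$ absolute (Dudley, 1978; Devroye and Lugosi, 2001, Chapters 3 and 4). Also, if a function $G$ of $n$ independent variables changes by at most $c$ when one variable changes, then $G-\mathbb EG$ is subgaussian with variance parameter $nc^2/4$. In particular $\mathbb P(G>\mathbb EG+s)\le\exp(-2s^2/(nc^2))$ (McDiarmid, 1989).

**Theorem 6** *There is an absolute constant $K$ such that for every increasing class, every $\mu$, every $0<\alpha\le1$, and $1\le t\le n^{1-\alpha}$,*

$$\mathbb P\left(\Phi(z_n)>K\sqrt{\frac{D_{Kn/\alpha}+t}{n}}\right)\le6e^{-t}.$$

*Moreover $\Delta_n\le K\sqrt{(D_{Kn}+1)/n}$.*

**Proof** Put $d=D_{4K_0n/\alpha}$ and $s=2K_1\sqrt{(d+1)/n}+\sqrt{2t/n}$. Extend $z_n$ by a ghost sample to $z_{2n}$, let $\hat e'$ be the empirical error on the ghost sample, and set

$$G=\sup_{f\in\mathcal C_{z_{2n}}}|\hat e(f)-\hat e'(f)|.$$

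If $\Phi(z_n)>2s$, fix a classifier in $\mathcal C_{z_n}\subseteq\mathcal C_{z_{2n}}$ which witnesses this. Since $ns^2\ge2$, Chebyshev's inequality shows that it satisfies $|\hat e'(f)-e(f)|\le s$ with conditional probability at least $1/2$. Thus

$$\mathbb P(\Phi(z_n)>2s)\le2\,\mathbb P(G>s).$$

Exchange the $i$th training point with the $i$th ghost point independently with probability $1/2$. This preserves the law of $z_{2n}$, and changes neither $\mathcal C_{z_{2n}}$ nor $v(z_{2n})$. Fix a double sample with $v(z_{2n})\le d$. The loss functions of $\mathcal C_{z_{2n}}$ have VC dimension at most $d$ on its points, because a set which they shatter has distinct inputs and these inputs are shattered by the classifiers.

By (6), the mean of $G$ over the exchanges is at most $2K_1\sqrt{(d+1)/n}$. One exchange alters $G$ by at most $2/n$, so $G>s$ with conditional probability at most $e^{-t}$. Lemma 5 now gives

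$$\mathbb P(\Phi(z_n)>2s)\le2e^{-t}+4\exp(-n^{1-\alpha}),$$

which proves the first assertion. The last inequality holds for all $t\ge1$. Taking $\alpha=1/2$ and integrating it, using $\Phi\le1$, proves the second. ■

## 5. Necessary conditions for learning

To prove a lower bound we must supply the points which create the class without helping the learner. We do this by giving those points labels which are pure noise. The remainder of the argument is the method of Assouad (1983).

**Lemma 7** *Let $w$ be a sample of length $N\ge1$, let $V\subseteq X$ have $p$ elements, and let $1\le d\le p$. Suppose that with probability at least $1/2$ the class of a random half of $w$ shatters some $d$-element subset of $V$. Then for $m\ge\max(256N,p)$,*

$$\mathcal E_m\ge\frac3{64}\Big(\frac dp\Big)^{3/2}\sqrt{\frac dm}.$$

**Proof** Let $\gamma=d/(2\sqrt{pm})\le1/2$, and choose $\tau\in\{0,1\}^V$ uniformly. An observation from $\mu_\tau$ is of one of two equally likely types. For the first type, choose $j\in[N]$ uniformly and give the input of $w(j)$ a uniform label. For the second type, choose $x\in V$ uniformly and give it the label $\tau(x)$ with probability $(1+\gamma)/2$. If $\delta(f,\tau)$ is the fraction of $V$ on which $f$ and $\tau$ differ, then

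$$e(f)=\frac12-\frac\gamma4+\frac\gamma2\,\delta(f,\tau).\tag{7}$$

First consider any learning rule. If $\tau$ and $\tau'$ differ at one input, convexity bounds the relative entropy of $\mu_\tau$ with respect to $\mu_{\tau'}$ by

$$\frac\gamma{2p}\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}p.$$

By Pinsker's inequality, $\mu_\tau^m$ and $\mu_{\tau'}^m$ have total variation distance at most $\gamma\sqrt{m/p}=d/(2p)$. Each value of $\tau$ is therefore predicted wrongly with probability at least $\frac12(1-\frac d{2p})$, and

$$\mathbb E\,\delta(\hat f,\tau)\ge\frac12-\frac d{4p}.\tag{8}$$

Next consider the class. Let $J$ be the set of $j$ for which some observation of the first type chose $j$ and received the label of $w(j)$. Then $J$ is independent of $\tau$, and $\mathcal C_{w_J}\subseteq\mathcal C_{z_m}$.

If the number of observations were Poisson with mean $16N$, the indices would enter $J$ independently with probability $1-e^{-4}\ge1-2^{-4}$. The set $J$ would then stochastically dominate the union of four independent random halves of $[N]$. This Poisson variable exceeds $m$ with probability at most $1/16$. Consequently, with $m$ observations, $\mathcal C_{w_J}$ shatters some $d$-element set $S\subseteq V$ with probability at least $1-1/16-1/16=7/8$.

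On this event choose $S$ as a function of $J$. Then choose $f\in\mathcal C_{w_J}$ which agrees with $\tau$ on $S$, as a function of $J$ and $\tau|_S$. The other values of $\tau$ are independent of $f$, so the conditional mean of $\delta(f,\tau)$ is $(p-d)/(2p)$. Off this event, a fixed classifier from the class of the empty sample gives conditional mean $1/2$. Hence

$$\mathbb E\inf_{f\in\mathcal C_{z_m}}\delta(f,\tau)\le\frac12-\frac{7d}{16p}.\tag{9}$$

By (7), (8) and (9), the estimation error averaged over $\tau$ is at least $\frac\gamma2\cdot\frac{3d}{16p}$, which is the stated bound. ■

The lemma is strongest when $p=d$, that is, when the shattered set is fixed. Theorem 3 allows us to fix it.

**Theorem 8** *For every increasing class, $0<\alpha\le1$, and $m\ge512K_0n/\alpha$,*

$$\mathcal E_m\ge\frac1{32}\sqrt{\frac{\min(D_n,n^{1-\alpha})}{m}}.$$

*In addition, $\mathcal E_{256n}\ge\frac3{1024}(D_n/n)^2$.*

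**Proof** We may assume $D_n\ge1$. Let $z_n$ attain $D_n$. The second assertion follows from Lemma 7 with $w=z_n$, $V=x(z_n)$, and $d=D_n$.

For the first, put $d=\lfloor\min(D_n,n^{1-\alpha})\rfloor$. For at least half of the sets $I$, the class $\mathcal C_{z_I}$ shatters one of the at most $\binom nd$ subsets of $x(z_n)$ of size $d$. For one such set $S$, the increasing family

$$\mathcal U=\{I\subseteq[n]:\mathcal C_{z_I}\text{ shatters }S\}$$

therefore has density at least $1/(2\binom nd)$. Since $u\log(2e/u)\le2\sqrt u$ on $(0,1]$,

$$\log\Big(2\binom nd\Big)\le d\log\frac{2en}d\le2\sqrt{nd}\le2n^{1-\alpha/2}.$$

Theorem 3, with $\alpha/2$ in place of $\alpha$, gives a sample $w$ of length at most $2K_0n/\alpha$ such that the class of a random half of $w$ shatters $S$ with probability at least $1/2$. Lemma 7 with $V=S$ yields $\mathcal E_m\ge\frac3{64}\sqrt{d/m}$. Finally $d\ge\frac12\min(D_n,n^{1-\alpha})$. ■

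We can now answer the question posed in the introduction.

**Theorem 9** *Let $\mathcal C$ be an increasing class.*

1. *The conditions $D_n/n\to0$, $\Delta_n\to0$, and $\mathcal E_n\to0$ are equivalent. They imply that $\Phi(z_n)\to0$ with probability one for every $\mu$.*
2. *Let $\psi\ge1$ be nondecreasing, with $\psi(2n)=O(\psi(n))$ and $\psi(n)=O(n^{1-\alpha})$ for some $0<\alpha\le1$. Then the conditions*
$$D_n=O(\psi(n)),\qquad\Delta_n=O\big(\sqrt{\psi(n)/n}\big),\qquad\mathcal E_n=O\big(\sqrt{\psi(n)/n}\big)$$
*are equivalent. If $D_n=\Theta(\psi(n))$, then $\Delta_n$ and $\mathcal E_n$ are both $\Theta(\sqrt{\psi(n)/n})$.*
3. *The rate $\mathcal E_n=O(n^{-1/2})$ holds if and only if the fixed class $\bigcup_z\mathcal C_z$ has finite VC dimension.*

**Proof** In parts 1 and 2, the first condition implies the second by Theorem 6, and the second implies the third by (1).

In part 1, the third condition implies the first by the second assertion of Theorem 8. Convergence with probability one follows from Theorem 6 with $\alpha=1/2$ and $t=\sqrt n$, and the Borel–Cantelli lemma.

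In part 2, assume the third condition and apply Theorem 8 with $\alpha/2$ and $m=\lceil1024K_0n/\alpha\rceil$. It gives $\min(D_n,n^{1-\alpha/2})=O(\psi(n))$. Since $\psi(n)=o(n^{1-\alpha/2})$, the minimum is eventually $D_n$. If $D_n=\Theta(\psi(n))$, the matching lower bound at sample size $m$ follows from Theorem 8 with $n=\lfloor\alpha m/(512K_0)\rfloor$.

For part 3 take $\psi=1$. By Lemma 2, $D_n$ is bounded exactly when $VC_n$ is. Every finite set shattered by the union is shattered by a single $\mathcal C_z$ with that set contained in $x(z)$, as we see by concatenating finitely many samples. So $\sup_nVC_n$ is the VC dimension of the union. ■

## 6. Specific data dependent classes

We record one more consequence of Lemma 7. Taking $V$ to be a shattered set which attains $VC_n$, and $w$ to be the repeated sample from Lemma 2, gives

$$\mathcal E_m\ge\frac3{64}\sqrt{\frac{VC_n}m}\qquad\text{for }m\ge256n\lceil\log_22n\rceil.\tag{10}$$

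### 6.1 Two classes with the same shatter coefficients

The coefficient $S_{n/m}$ is the largest number of dichotomies of an $m$-sample realized by the classes of its $n$-point subsamples. Let $X=\{1,2,\dots\}$, and let $b(z)$ be the largest $b\ge0$ with $[b]\subseteq x(z)$. Define

$$\mathcal C_z=\{\text{all subsets of }[b(z)]\},\qquad\mathcal C'_z=\{\text{all subsets of }[\,|x(z)|\,]\}.$$

Both classes are increasing.

**Theorem 10** *Both classes have $VC_n=n$ and $S_{n/m}=2^n$ for all $n\le m$. For $\mathcal C$, both $\Delta_n$ and $\mathcal E_n$ are $\Theta(1/\sqrt{\log n})$. For $\mathcal C'$, $\mathcal E_n$ does not tend to zero.*

**Proof** In either class an $n$-sample produces only subsets of $[n]$, and a sample with inputs $1,\dots,n$ produces all of them. This proves the first assertion.

For $\mathcal C$ we have $v(z)=b(z)$, so (5) gives $D_n=O(n/\log n)$. The upper bound follows from Theorem 6 and the lower bound from (10).

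For $\mathcal C'$, list each of the inputs $1,\dots,b$ three times. A random half loses $b/8$ inputs on average, and so loses at most $b/4$ with probability at least $1/2$. Its class then shatters $[a]$ for some $3b/4\le a\le b$, and at least $b/2$ elements of $[a]$ are present. Thus $D_{3b}\ge b/2$, and Theorem 9 applies. ■

No condition on the numbers $S_{n/m}$ and $VC_n$ can therefore characterize learnability. The class $\mathcal C$ also shows that Theorem 6 can succeed where bounds based on the worst double sample fail, since $\mathcal C$ shatters half of that sample.

### 6.2 Multi-sphere and simple linear classifiers

Let $X$ be an infinite dimensional separable Hilbert space. The $k$-sphere class consists of unions of at most $k$ closed balls centered at sample inputs with label one. The simple linear class consists of the constant classifiers and the halfspaces whose normals are differences of sample inputs. Cannon et al. (2002) proved dimension independent upper bounds for these classes. Their order cannot be improved by any learning rule.

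**Theorem 11** *For all sufficiently large $m$ and all $1\le k\le\sqrt m$, the $k$-sphere class has $\mathcal E_m=\Theta(\sqrt{k\log m/m})$, with absolute constants. The simple linear class has $\mathcal E_m=\Theta(\sqrt{\log m/m})$.*

**Proof** On an $n$-sample the two classes realize at most $(n^2+1)^k$ and $O(n^3)$ dichotomies respectively. Lemma 2, Theorem 6 and (1) give the upper bounds.

Let $u_1,\dots,u_j$ be orthonormal, and put $c_A=\sum_{i\in A}u_i$ for $A\subseteq[j]$. The squared distance from $c_A$ to $u_i$ is $|A|-1$ if $i\in A$, and $|A|+1$ otherwise. The ball of radius $\sqrt{|A|}$ about $c_A$ thus contains exactly those $u_i$ with $i\in A$. So does the halfspace $(c_A-c_\emptyset)\cdot x\ge1/2$.

Taking $k$ distant translates of these $2^j$ points, all labeled one, gives $VC_{k2^j}\ge kj$ for the spheres. One copy gives $VC_{2^j}\ge j$ for the linear class. Apply (10) with $j=\lfloor\frac14\log_2m\rfloor$. ■

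### 6.3 A class of nearly linear dimension

The truncation at $n^{1-\alpha}$ in Theorem 8 cannot be removed.

**Theorem 12** *For every integer $K\ge1$ and every $\epsilon>0$ there are an increasing class and an $n$ such that $D_n\ge1$ and $\Delta_{Kn}\le\epsilon\sqrt{D_n/(Kn)}$.*

**Proof** Fix $L\ge\max(2,64/\epsilon^2)$, and call $J\subseteq[b]$ small if $|J|\le2^{1-r}b$. Choose the integer $r$ so large that $2^{1-r}\le1/(4L)$ and that, for every $b$, there are at most $\exp(b/(10L^2))$ small sets. For large $b$ we can assign to each small $J$ a set $S_J\subseteq[b]$ such that

$$\frac b{2L}\le|S_J|\le\frac{2b}L,\qquad|S_J\cap S_{J'}|\le\frac{2b}{L^2}\quad(J\ne J').$$

Indeed, independent random sets of density $1/L$ violate a given size condition with probability at most $2e^{-b/(8L)}$, and a given intersection condition with probability at most $e^{-b/(3L^2)}$. A union bound suffices.

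Let $X=[b]$. Let $\mathcal C_z$ consist of the empty set and all subsets of those $S_J$ for which $J\supseteq[b]\setminus x(z)$. This class is increasing. Put $n=rb$ and list every input $r$ times. With probability at least $1/2$ the set $J$ lost by a random half is small, and then $S_J\setminus J$ is present and shattered. Hence $D_n\ge b/(4L)$.

Now fix $\mu$, with input masses $\mu_x$, and put $m=Kn$. Write $s_J=\sum_{x\in S_J}\sqrt{\mu_x}$, and call $J$ heavy if $s_J>2\sqrt b/L$. If there are $h$ heavy sets, the Cauchy–Schwarz inequality applied to the sum of the indicators of the corresponding $S_J$ gives

$$\frac{4h^2b}{L^2}\le\frac{2hb}L+\frac{2h^2b}{L^2},$$

so $h\le L$. A given $J$ contributes to $\mathcal C_{z_m}$ only if the sample covers $[b]\setminus J$, which contains at least $b/2$ inputs of mass at most $4/b$. By comparison with a Poisson sample of mean size $2m$, this has probability at most $2(1-e^{-8Kr})^{b/2}$. The probability that any heavy set contributes therefore tends to zero as $b\to\infty$, uniformly in $\mu$.

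Let $\Phi_J$ be the error deviance over the subsets of $S_J$. The loss of a set $S$ at $(x,y)$ is $y+\sum_{x'\in S}1_{\{x=x'\}}(1-2y)$. Bounding the deviation of each term by its standard deviation gives $\mathbb E\Phi_J\le(1+s_J)/\sqrt m$. Each $\Phi_J-\mathbb E\Phi_J$ is subgaussian with variance parameter $1/(4m)$, so

$$\mathbb E\max_{J\text{ not heavy}}\Phi_J\le\frac{1+2\sqrt b/L}{\sqrt m}+\sqrt{\frac b{20L^2m}}.$$

Since $b/m$ is fixed, for large $b$ we obtain $\Delta_m\le\frac4L\sqrt{b/m}\le\frac8{\sqrt L}\sqrt{D_n/m}$. ■

## 7. Comparison with the VC framework

For a fixed class of VC dimension $d$, the median dimension equals $d$ for all large $n$, and Theorems 6 and 8 recover the classical rate. For an increasing class the main classical conclusions survive with $D_n$ in place of $d$. Learnability is equivalent to uniform convergence. If any rule attains one of the rates in Theorem 9 in expectation, then empirical risk minimization attains it too, with the subgaussian tails of Theorem 6. This holds even though a single new point may enlarge the class arbitrarily.

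An arbitrary data dependent class is contained in an increasing one, obtained by taking the union of its classes over all samples drawn from the points of $z$. Theorem 6 applies through this union, although the lower bounds need not. Applied to the outputs of a deterministic algorithm, Theorem 9 says exactly when its error on the full data remains reliable however its training points are selected from that data.

Our bounds do not determine the rate when $D_n=n^{1-o(1)}$. There they decide whether learning is possible, and Theorem 12 shows that the square root law can fail. Finding the exact rate in this range remains open.
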